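# A Short Proof for Learning Markov Decision Processes under Fully Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fully bandit feedback, an agent runs a policy in an unknown episodic Markov Decision Process (MDP) and sees nothing but the total reward. Zhuo, Gupta and Nagarajan gave an efficient algorithm with regret $O(H^2(Ak)^H\sqrt{HkAT\log T})$ for horizon $H$, width $k$, $A$ actions and $T$ episodes. We give a short, self-contained proof of their theorem, in which one identity replaces their threshold recurrence and both of their backward inductions. The algorithm remains efficient, and the factor $(Ak)^H$ improves to $k^2A^{H-1}$. The same argument proves their theorem for ordered MDPs.

## 1 Introduction

The cost of learning an MDP depends on what the agent sees. If it sees the states it visits, then $\widetilde O(\sqrt T)$ regret is possible with polynomial dependence on the size of the MDP. This holds whether rewards are reported step by step (Azar et al., 2017) or only in total (Efroni et al., 2021).

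Zhuo, Gupta and Nagarajan (2026), henceforth ZGN, studied *fully bandit* feedback, where the states are hidden too. Their main theorem is that $\widetilde O(\sqrt T)$ regret is still attainable, with a factor exponential in the horizon. Their algorithm builds an empirically best policy from the last stage to the first, and discards actions that compare badly with it.

Their analysis has three parts. A backward induction shows that the empirical policy is nearly optimal. A second argument shows that optimal actions are never discarded. Another backward induction shows that every surviving policy is nearly optimal. All three rest on a recurrence that couples the elimination thresholds to inverse visitation probabilities (ZGN, Lemmas 3.3 and 3.8–3.10).

We show that these three facts are immediate consequences of one identity. Our contributions are as follows.

1. *(A Short Proof)* At any state, the suitably scaled difference in value between a candidate policy and the empirical policy is a combination of quantities that the algorithm estimates. The coefficients lie in $[0,1]$, and the coefficient of the state itself is $1$ (Lemma 3.4). This gives the theorem with a single threshold and no propagation of errors from stage to stage. The whole proof is in Sections 3.1 and 3.2.
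2. *(A Better Bound)* The recurrence of ZGN loses a factor $k$ at every stage. The identity counts each state once, so the dependence on $k$ becomes polynomial.
3. *(Ordered MDPs)* Changing the scaling and the exploration policy gives the ZGN theorem for ordered MDPs.
4. *(Lower Bound)* As a separate complement, we show that for wide MDPs the new bound is tight up to a factor $O((kH)^{5/2}\sqrt{\log T})$.

### 1.1 Related Work

The closest work is that of ZGN. Our algorithm is their explore-then-refine procedure with different thresholds. The two exploration schemes, the doubling schedule and the observations (1) and (3) below also come from their paper, and we prove everything we use. ZGN in turn build on successive elimination (Auer and Ortner, 2010) and on the prophet inequality algorithm of Gatmiry et al. (2024).

The backward pass is a form of policy search by dynamic programming (Bagnell et al., 2003). Equation (4) is the performance difference lemma of Kakade and Langford (2002). Combining it with a change of measure is the usual way to bound the loss of the policy that such a pass returns; see, for example, Misra et al. (2020). Using random actions to imitate a given policy goes back at least to Kearns et al. (1999). What we add is that this calculation, scaled and started at an arbitrary state, also justifies the elimination step and controls every survivor.

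Another route goes through linear bandits. The value of a policy is linear in the indicator vector of the trajectories consistent with it, which has dimension at most $(Ak)^H$. This view is used for extensive-form games by Farina et al. (2021) and Maiti et al. (2025). The theorem of Bubeck et al. (2012) then gives regret $O((Ak)^{H/2}\sqrt{kHT\log A})$, a better exponential rate than ours when $k<A$. However, that route leaves the work to the linear bandit theorem, and the resulting algorithm takes exponential time. Our upper bounds use only Hoeffding's inequality and keep the running time polynomial.

## 2 Problem Formulation

We use the model of ZGN. A state is a pair $(l,i)$ with level $l\in[k]$ and stage $i\in[H]$. Each episode begins at a fixed state $x_0$ of stage $1$, so we omit the other states of that stage. This leaves
$$S=1+k(H-1)\le kH$$
states. Taking action $a\in[A]$ at state $x$ earns a random reward with mean $r(x,a)$ and leads to a state $z$ of the next stage with probability $p(z\mid x,a)$. The episode ends after stage $H$, and its total reward always lies in $[0,1]$.

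A policy $\pi$ assigns an action $\pi_x$ to each state $x$. For $\pi$ started at $x$, let $V_x(\pi)$ be the expected reward and let $P^\pi(x,y)$ be the probability of visiting $y$. In particular, $P^\pi(x,x)=1$. We use the same notation for randomized policies that choose their actions independently across states.

Fix the policy $\pi^*$ given by dynamic programming, so that $V_x(\pi^*)\ge V_x(\pi)$ for all $x$ and $\pi$. Write $V(\pi)=V_{x_0}(\pi)$ and $\mathsf{Opt}=V(\pi^*)$.

**Bandit learning setting.** The agent knows $H$, $k$, $A$ and the number of episodes $T\ge2$, but not $p$ or $r$. In episode $t$ it selects a deterministic policy $\pi^t$, possibly at random, and is told only the total reward of one run. Its regret is
$$\mathcal R(T)=\sum_{t=1}^T\big(\mathsf{Opt}-V(\pi^t)\big).$$

Logarithms are natural. We use the inequality of Hoeffding (1963): the average of $n$ i.i.d. variables in $[0,1]$ differs from its mean by more than $\delta$ with probability at most $2e^{-2n\delta^2}$.

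## 3 Algorithm for MDPs with Bandit Feedback

The following statement contains Theorem 3.1 of ZGN.

**Theorem 3.1.** *Under fully bandit feedback, there is an algorithm that uses $O(SA)$ operations per episode and achieves*
$$\mathbb E[\mathcal R(T)]\le 34\,S^2A^{H-1}\sqrt{SAT\log T}+2 .$$
*In particular, its expected regret is $O\big(H^2(Ak)^H\sqrt{HkAT\log T}\big)$.*

The second bound follows from the first because $S\le kH$ and $S^2\le H^2k^H$. (For $H=1$, note that $S=1$.)

The algorithm runs in phases and keeps a nonempty set $A_x$ of *active* actions at each state $x$. A policy is *active* if all its actions are. Each phase plays only active policies, and then shrinks the active sets.

### 3.1 Explore then Refine

**Sampling actions.** The exploration policy $\eta$ picks a uniformly random action of $A_x$ at each state $x$. These picks are independent and are redrawn before every episode. Give each state $x$ of stage $i$ the weight $w(x)=A^{i-1}$, and let $W=\max_x w(x)$.

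**Learning.** A phase builds a deterministic policy $\alpha$, working backward from the last stage.

> **Algorithm 1 (one phase).**
>
> **Input:** active sets $\{A_x\}$ and a sample size $n$. Set $\varepsilon=2W\sqrt{(\log T)/n}$.
>
> For $i=H,\dots,1$ and each state $x$ of stage $i$:
>
> 1. For each $a\in A_x$, play $n$ episodes that take $a$ at $x$, follow $\alpha$ after stage $i$, and follow $\eta$ at all other states. Let $\hat\Phi_x(a)$ be the average reward.
> 2. Choose $\alpha_x\in A_x$ to maximize $\hat\Phi_x$, and set $\hat g_x(a)=w(x)\big(\hat\Phi_x(a)-\hat\Phi_x(\alpha_x)\big)$.
> 3. Set $N_x=\{a\in A_x:\hat g_x(a)\ge -S\varepsilon\}$. This set contains $\alpha_x$.
>
> **Output:** the refined sets $\{N_x\}$.

Let $Q_x=P^\eta(x_0,x)$ be the probability that $\eta$ visits $x$. The weights compensate for the chance that $\eta$ fails to imitate a given active policy.

**Lemma 3.2.** *For every active policy $\pi$ and all states $x,y$,*
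$$w(x)\,Q_x\,P^\pi(x,y)\le w(y)\,Q_y .$$

*Proof.* At any state $u$, the policy $\eta$ picks $\pi_u$ with probability at least $1/A$. So for every state $z$ of the next stage,
$$P^\eta(u,z)\ge\frac{w(u)}{w(z)}\,P^\pi(u,z).\tag{1}$$
Multiplying (1) along a path from $x$ to $y$ and summing over paths gives $P^\eta(x,y)\ge\frac{w(x)}{w(y)}P^\pi(x,y)$. Finally, $Q_y\ge Q_xP^\eta(x,y)$ by the Markov property. ∎

### 3.2 Regret Analysis

Let $\Phi_x(a)$ be the expected reward of the randomized policy played in step 1, and let
$$g_x(a)=w(x)\big(\Phi_x(a)-\Phi_x(\alpha_x)\big).$$
Call a completed phase *good* if all its estimates satisfy $|\hat\Phi_x(a)-\Phi_x(a)|\le\sqrt{(\log T)/n}$. Since $\hat g_x(a)\le0$ by the choice of $\alpha_x$, a good phase has
$$|g_x(a)-\hat g_x(a)|\le\varepsilon\quad\text{and}\quad g_x(a)\le\varepsilon\qquad\text{for all }x\text{ and all }a\in A_x.\tag{2}$$

The guarantee for one phase is the following.

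**Lemma 3.3.** *Suppose that a phase is good and that $\pi^*$ is active in it. Then:*

1. *$\pi^*_x\in N_x$ for every state $x$.*
2. *Every policy $\pi$ with $\pi_x\in N_x$ for all $x$ satisfies $\mathsf{Opt}-V(\pi)\le3S^2\varepsilon$.*

Both parts come from the next identity.

**Lemma 3.4.** *For every active policy $\pi$ and every state $x$, there are coefficients $\lambda_y\in[0,1]$, with $\lambda_x=1$, such that*
$$w(x)\,Q_x\,\big(V_x(\pi)-V_x(\alpha)\big)=\sum_y\lambda_y\,g_y(\pi_y).$$

*Proof.* Let
$$D_y(a)=r(y,a)+\sum_z p(z\mid y,a)V_z(\alpha)-V_y(\alpha),$$
where the sum is empty in stage $H$. The policies tested at $y$ differ only in their action at $y$. They all reach $y$ with probability $Q_y$ and follow $\alpha$ afterwards. Hence
$$g_y(a)=w(y)\,Q_y\,D_y(a).\tag{3}$$
Now add up $D_y(\pi_y)$ along a run of $\pi$ from $x$, and take expectations. The rewards contribute $V_x(\pi)$, and the values of $\alpha$ telescope to $-V_x(\alpha)$. Thus
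$$V_x(\pi)-V_x(\alpha)=\sum_yP^\pi(x,y)\,D_y(\pi_y).\tag{4}$$
By Lemma 3.2, we can write $w(x)Q_xP^\pi(x,y)=\lambda_y\,w(y)Q_y$ with $\lambda_y\in[0,1]$. We can take $\lambda_x=1$ because $P^\pi(x,x)=1$. Multiply (4) by $w(x)Q_x$ and apply (3). ∎

**Completing the proof of Lemma 3.3.** Apply Lemma 3.4 to $\pi^*$ at any state $x$. The left side is nonnegative by optimality, and each term on the right is at most $\varepsilon$ by (2). Since $\lambda_x=1$,
$$0\le g_x(\pi^*_x)+(S-1)\varepsilon .$$
By (2) again, $\hat g_x(\pi^*_x)\ge-S\varepsilon$. This proves part 1.

For part 2, step 3 and (2) give $g_y(\pi_y)\ge-(S+1)\varepsilon$ for every $y$. Apply Lemma 3.4 at $x_0$, where $w(x_0)Q_{x_0}=1$, first to $\pi^*$ and then to $\pi$:
$$\mathsf{Opt}-V(\alpha)\le S\varepsilon,\qquad V(\pi)-V(\alpha)\ge-S(S+1)\varepsilon .$$
Subtracting gives $\mathsf{Opt}-V(\pi)\le S(S+2)\varepsilon\le3S^2\varepsilon$. ∎

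**The overall algorithm and proof of Theorem 3.1.** Begin with all actions active. For $j=0,1,2,\dots$, run Algorithm 1 with $n=4^j$ and then replace each $A_x$ by $N_x$. Stop after $T$ episodes, even in the middle of a phase. The algorithm only samples actions, keeps averages and compares them, so it uses $O(SA)$ operations per episode.

Each estimate is an average of $n$ rewards in $[0,1]$, which are i.i.d. given the history before the first of them. By Hoeffding's inequality, it errs by more than $\sqrt{(\log T)/n}$ with probability at most $2/T^2$. At most $T$ estimates are completed. So, with probability at least $1-2/T$, every completed phase is good.

Assume this event. By part 1 of Lemma 3.3, $\pi^*$ stays active throughout. If episode $t$ lies in phase $j\ge1$, then part 2, applied to phase $j-1$, gives
$$\mathsf{Opt}-V(\pi^t)\le12\,S^2W\,2^{-j}\sqrt{\log T}.$$
This also holds for $j=0$, where the right side exceeds $1$. Moreover,
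$$t\le SA(1+4+\dots+4^j)\le2SA\cdot4^j,$$
so $2^{-j}\le\sqrt{2SA/t}$. Now sum over $t$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $24\sqrt2<34$. The failure event adds at most $T\cdot 2/T$ to the expectation. Therefore
$$\mathbb E[\mathcal R(T)]\le34\,S^2\,W\sqrt{SAT\log T}+2.\tag{5}$$
Since $W=A^{H-1}$, the theorem follows. ∎

### 3.3 Ordered MDPs with Bandit Feedback

In the *ordered* MDPs of ZGN, we have $k\le H$ and $x_0=(k,1)$, and no transition raises the level. In addition, at each state the agent knows a ranking of the actions by their probability of keeping the level unchanged.

**Theorem 3.5.** *For ordered MDPs under fully bandit feedback, there is an efficient algorithm with expected regret*
$$O\Big(k^2H^2\,e^k\,(2AH/k)^{k-1}\sqrt{HkAT\log T}\Big).$$

The bound in Theorem 3.11 of ZGN equals this expression with $k^2H^2$ replaced by $2H^{k+1}$. Since $k^2\le2H^{k-1}$ whenever $1\le k\le H$, their theorem follows.

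*Proof.* The proof of (5) applies to any $\eta$ that picks active actions independently across states, and to any positive weights that satisfy $w(x_0)=1$ and (1).

Let $\gamma=k/(H+k)$. At each state, let $\eta$ pick a uniformly random active action with probability $\gamma$. Otherwise, let it pick the active action most likely to keep the level. Set
$$w(l,i)=(A/\gamma)^{k-l}(1-\gamma)^{-(i-1)},$$
so that $w(x_0)=1$. We check (1) for a transition from $u$ to $z$.

- If the level is unchanged, then $P^\eta(u,z)\ge(1-\gamma)P^\pi(u,z)$ and $w(u)/w(z)=1-\gamma$.
- If the level falls, then $P^\eta(u,z)\ge(\gamma/A)P^\pi(u,z)$ and $w(u)/w(z)\le\gamma/A$.
- If the level rises, both sides of (1) are zero.

Hence (5) holds, with $W\le(A/\gamma)^{k-1}(1+k/H)^{H}\le e^k(2AH/k)^{k-1}$. ∎

## 4 Lower Bound

This section is not needed for the results above. ZGN prove a lower bound of $\Omega(\min\{T,A^{H/2}\sqrt T\})$ by hiding a sequence of actions in an MDP of width two. Widening their construction shows that the exponential rate in Theorem 3.1 cannot be improved in general. The averaging argument is that of Auer et al. (2002).

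**Theorem 4.1.** *Let $A\ge2$ and $k>AH$. For every algorithm with fully bandit feedback, there is an MDP on which*
$$\mathbb E[\mathcal R(T)]\ge\tfrac1{40}\min\big\{T,\;A^{H-1}\sqrt{AT}\big\}.$$

*Proof.* Call the states of level $k$ *dead* and all others *live*, and start at the live state $(1,1)$. Draw a deterministic policy $\theta$ uniformly at random, and set $\delta=\frac1{10}\min\{1,\sqrt{A^{2H-1}/T}\}$.

Call a move *correct* if it takes action $\theta_x$ at a live state $x$. Before stage $H$, a correct move leads to a uniformly random live state of the next stage, and any other move leads to the dead one. The only reward comes in stage $H$. It is Bernoulli, with mean $\frac12+\delta$ for a correct move and mean $\frac12$ otherwise.

Let $f_\theta(\pi)$ be the product, over the stages, of the fraction of live states at which $\pi$ agrees with $\theta$. Then $V(\pi)=\frac12+\delta f_\theta(\pi)$ and $\mathsf{Opt}=\frac12+\delta$. For fixed $\pi$, these fractions are independent. Stage $1$ has one live state and each later stage has $k-1\ge AH$. Therefore
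$$\mathbb E_\theta f_\theta(\pi)=A^{-H}\le\frac12,\qquad \mathbb E_\theta f_\theta(\pi)^2=\frac1A\left(\frac1{A^2}+\frac{A-1}{A^2(k-1)}\right)^{H-1}\le eA^{1-2H}.$$

Let $\mathbb P_\theta$ be the law of the agent's history on this instance. Let $\mathbb P_0$ be the law when the final reward always has mean $\frac12$; it does not depend on $\theta$. By the chain rule for relative entropy (Lattimore and Szepesvári, 2020, Lemma 15.1), $\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)$ is the $\mathbb P_0$-expected sum of the divergences between the two reward distributions of the policies played. For $0\le s\le\frac14$,
$$\mathrm{KL}\big(\mathrm{Bern}(\tfrac12),\mathrm{Bern}(\tfrac12+s)\big)=-\tfrac12\log(1-4s^2)\le4s^2 .$$
It follows that
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le4e\,\delta^2\,T A^{1-2H}\le\tfrac18 .$$

Pinsker's inequality bounds total variation distance by $\sqrt{\mathrm{KL}/2}$. By concavity, the distance between $\mathbb P_0$ and $\mathbb P_\theta$ is at most $\frac14$ on average over $\theta$.

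The statistic $\frac1T\sum_tf_\theta(\pi^t)$ lies in $[0,1]$. Averaged over $\theta$, its mean is at most $\frac12$ under $\mathbb P_0$, and hence at most $\frac34$ under $\mathbb P_\theta$. So some $\theta$ forces expected regret at least $\delta T/4$. ∎
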